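# On Statistical Efficiency of Transformation Re-transformation Medians in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The transformation re-transformation (TR) technique makes spatial and co-ordinatewise medians affine equivariant by computing them in a co-ordinate system formed by $d+1$ of the $n$ observations. Their known efficiencies presuppose that the sample contains a nearly orthogonal system. We determine the efficiencies obtained with the system that the arithmetic-to-geometric mean rule actually selects, for Gaussian data with $d\to\infty$, $n\ge d^8$ and $(\log n)/d\to c<\infty$. The rule may use the sample covariance matrix or the minimum covariance determinant (MCD) scatter matrix. Throughout this range, TR spatial median is asymptotically equivalent to the sample mean, and MCD location estimator has efficiency 50%. The efficiency of TR co-ordinatewise median is an explicit function of $c$, which vanishes at $c=0$ and approaches the nominal value $2/\pi$ only as $c\to\infty$. Its superiority over MCD estimator, which holds in every fixed dimension, is therefore reversed when $c<c^*\approx0.202$. We also show that with subexponentially many observations, no choice of the $d+1$ points keeps its asymptotic generalized variance per co-ordinate bounded.

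**Keywords and phrases:** Asymptotic efficiency, data-driven co-ordinate system, minimum covariance determinant, second moment method, Wishart matrix.

## 1 Introduction

The sample median has two classical extensions to observations $X_1,\dots,X_n$ in $R^d$. Minimizing the sum of $l_1$-distances to the data gives the co-ordinatewise median, and minimizing the sum of $l_2$-distances gives the spatial median. Neither is affine equivariant. The transformation re-transformation (TR) technique repairs this by choosing $d+1$ observations, which we call a *frame*, and computing the median in the co-ordinates that they define (see Chakraborty and Chaudhuri [5] and Chakraborty, Chaudhuri and Oja [6]).

Dhar and Chaudhuri [8] compared the two TR medians with the minimum covariance determinant (MCD) estimator, whose asymptotic distribution is due to Butler, Davies and Jhun [4]. For Gaussian data in any fixed dimension $d\ge2$, they proved that TR spatial median is the most efficient of the three, TR co-ordinatewise median is second, and MCD estimator is last. The efficiencies tend to 100%, $2/\pi\approx64\%$ and 50% as $d\to\infty$.

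These figures are obtained by letting $n\to\infty$ first, so that the sample contains a frame whose standardized edges are almost orthogonal and of almost equal length. However, orthogonality imposes about $d^2/2$ conditions, and there are at most $e^{(d+1)\log n}$ frames. It is therefore not clear that the figures, or the ranking, describe these estimators when $d$ is large.

In this article, we find the limiting squared errors of all three estimators for Gaussian samples whose size ranges from $d^8$ to any fixed exponential in $d$. The figures 100% and 50% remain correct. The figure $2/\pi$ is too high throughout this range, and the ranking of the last two estimators changes at $n\approx e^{0.202d}$.

The theory in [4], [5] and [6] is for fixed $d$. Expansions in growing dimension are known for the ordinary spatial median and its diagonally standardized versions (see Feng [9]), but we are not aware of any for a median computed in a selected frame. The difficulty is that the frame solves a combinatorial optimization problem involving the whole sample, while the efficiency is sensitive to its smallest singular value. We compare the selected frame with an explicit random matrix that is independent of the other observations. This adapts the planting argument of Achlioptas and Coja-Oghlan [1]. The entropy that appears is a noncentral relative of the Wishart rate function of Hiai and Petz [11]. We also use an isolation argument in the manner of Beier and Vöcking [2], and the method of Stein [14].

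## 2 Asymptotic efficiencies in growing dimension

Let $X_1,\dots,X_n$ be i.i.d. $N_d(\theta,\Sigma)$, with $\Sigma$ positive definite. A frame $\alpha$ consists of an index $i_0$, its *vertex*, and $d$ other indices $i_1<\dots<i_d$. Let $X(\alpha)$ be the matrix with columns $X_{i_j}-X_{i_0}$. A TR median is $X(\alpha)$ times the corresponding median of the points $X(\alpha)^{-1}X_i$, $i\notin\alpha$.

For a given frame, let $h_1,\dots,h_d$ and $R$ be the standard deviations and the correlation matrix of the co-ordinates of $X(\alpha)^{-1}X$, where $X$ is a new observation. The asymptotic dispersion matrix of TR co-ordinatewise median in this frame is $V(\alpha)/n$, where
$$V(\alpha)=M\arcsin[R]\,M^T,\qquad M=X(\alpha)\,\mathrm{diag}(h_1,\dots,h_d),$$
and the arcsine is taken entrywise (see [5]). The value used in [8] is $(\pi/2)\Sigma$, which corresponds to $R=I$.

**Theorem 1:** *There is an absolute constant $C$ such that, for all $n>d\ge2$, with probability at least $1-1/n$,*
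$$\min_\alpha\left\{\frac{\det V(\alpha)}{\det\Sigma}\right\}^{1/d}\ge\frac1C\left(\frac d{\log n}\right)^{1/4}.$$

Thus every frame is poor for the co-ordinatewise median when $\log n=o(d)$, even if $\Sigma$ is known.

We now turn to the actual estimation errors. From here on, we assume that
$$d\to\infty,\qquad n\ge d^8,\qquad(\log n)/d\to c\in[0,\infty).\tag1$$
Following [6], let $\hat\alpha$ minimize the ratio of the arithmetic mean to the geometric mean of the eigenvalues of $X(\alpha)^T\hat\Sigma^{-1}X(\alpha)$. The scatter estimate $\hat\Sigma$ may be computed from the same data, and we require only that
$$\frac{\lambda_{\max}(\Sigma^{-1}\hat\Sigma)}{\lambda_{\min}(\Sigma^{-1}\hat\Sigma)}=1+O_P(d^{5/2}n^{-1/2}+d^{-9}).\tag2$$
The sample covariance matrix satisfies (2). By Theorem 4 below, so does the MCD scatter matrix, which was the choice in [8].

Let $\hat\theta_1$ and $\hat\theta_2$ be TR spatial and co-ordinatewise medians in the frame $\hat\alpha$. Let $\hat\theta_3$ be MCD location estimator based on $h=n/2+O(d)$ points. Put
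$$\mathcal R(\hat\theta)=\frac nd(\hat\theta-\theta)^T\Sigma^{-1}(\hat\theta-\theta),$$
so that $\mathcal R(\bar X)\to1$ in probability for the sample mean $\bar X$. By the *efficiency* of $\hat\theta$ we mean the reciprocal of the mean of the limit law of $\mathcal R(\hat\theta)$. It is zero if $\mathcal R(\hat\theta)\to\infty$ in probability.

**Theorem 2:** *Under (1) and (2), $|\Sigma^{-1/2}(\hat\theta_1-\bar X)|=o_P(\sqrt{d/n})$. In particular, TR spatial median has efficiency 1.*

For $c>0$, let $r\in(0,1)$ solve $r-1-\log r=2c$, and define $y\in(0,1)$ and $\gamma>0$ by
$$\gamma=(1-y)\Big(r+\frac1y\Big),\qquad\int_0^\gamma t\log\Big(1+\frac1t\Big)dt-\log y-\frac{1-y}y=2c.\tag3$$

**Theorem 3:** *Assume (1) and (2).*

*(a) If $c=0$, then $\mathcal R(\hat\theta_2)\ge C^{-1}(d/\log n)^{1/4}$ with probability tending to one, for an absolute constant $C$. Hence TR co-ordinatewise median has efficiency 0.*

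*(b) If $c>0$, then (3) has a unique solution, and $\mathcal R(\hat\theta_2)$ converges in distribution to*
$$1+\Big(\frac\pi2-1\Big)\frac{1+\gamma+ry\,\chi_1^2}{\gamma}.$$
*The efficiency is*
$$e(c)=\frac{1-y}{\pi/2-y},$$
*which increases continuously and strictly from $0$ to $2/\pi$ as $c$ goes from $0$ to $\infty$.*

**Theorem 4:** *Under (1), the MCD scatter matrix satisfies (2), and $\mathcal R(\hat\theta_3)\to2$ in probability. Hence MCD estimator has efficiency $1/2$.*

Let $c^*$ be the value of $c$ at which $y=2-\pi/2$. By Theorems 3 and 4, TR co-ordinatewise median is less efficient than MCD estimator for $c<c^*$, and more efficient for $c>c^*$. Solving (3) numerically gives $c^*\approx0.202$ and the other entries of the following table.

Table 1: The exponent $c=\lim(\log n)/d$ that TR co-ordinatewise median needs for a given efficiency.

| Efficiency | 10% | 25% | 40% | 50% | 60% | 63% |
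|---|---|---|---|---|---|---|
| $c$ | 0.009 | 0.043 | 0.113 | 0.202 | 0.444 | 0.808 |

## 3 Some concluding remarks

The two TR medians ask different things of the frame. In high dimensions, the spatial median needs only that no single direction dominates the length of a transformed observation. The selected frame has this property already for polynomial $n$, although it is then far from orthogonal. So the figure of 100% in [8] is correct, but for a different reason from the one that operates in fixed dimension.

If $\hat\Sigma$ is affine equivariant, then $\Sigma^{-1/2}(\hat\theta_j-\theta)$ is spherically symmetric. It follows that standardized linear combinations of the co-ordinates of $\hat\theta_1$ and $\hat\theta_3$ are asymptotically Gaussian under (1) and (2). For $\hat\theta_2$ and $c>0$, the limit is a non-Gaussian scale mixture of normal distributions.

Our results are for Gaussian data, and we have not tried to optimize the exponent 8. The constant $c^*$ refers to the stated selection rule and to squared Mahalanobis error. Theorem 1 applies to all frames. It does not apply to co-ordinate systems obtained from a square root of a scatter matrix, such as the one used by Hettmansperger and Randles [10].

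## 4 Appendix: Proofs

By equivariance, we take $\theta=0$ and $\Sigma=I$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and "w.h.p." for "with probability tending to one". Put $B=X(\alpha)=(b_1,\dots,b_d)$ and $\Gamma=B^TB$. Then $h_j^2=(\Gamma^{-1})_{jj}$ and $MRM^T=I$. Constants $C$ may change from line to line. They are absolute in the first proof and may depend on $c$ afterwards.

**Proof of Theorem 1:** Fix the frame, let $Y=B^{-1}X$, and put $\delta_i^2=\mathrm{Var}(Y_i\mid Y_1,\dots,Y_{i-1})/\mathrm{Var}(Y_i)$. Then $\det R=\prod\delta_i^2$. The residual variance in the linear regression of $\mathrm{sgn}\,Y_i$ on the preceding signs is at least
$$E\,\mathrm{Var}(\mathrm{sgn}\,Y_i\mid Y_1,\dots,Y_{i-1})=\tfrac2\pi\arccos(1-\delta_i^2)\ge\tfrac2\pi\delta_i.$$
The signs have covariance matrix $(2/\pi)\arcsin[R]$, and $Y$ has precision matrix $\Gamma$. Hence
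$$\det V=\frac{\det\arcsin[R]}{\det R}\ge\prod_i\frac1{\delta_i}=\prod_i\frac{p_i}{q_i},\tag4$$
where $p_i$ is the distance of $b_i$ from the span of $b_{i+1},\dots,b_d$, and $q_i$ is its distance from the span of all other columns. Each factor is at least one, so we may assume $\log n\le d/100$.

Let $j=\lceil\sqrt{d\log n}\rceil$, and split the columns into blocks of sizes between $j$ and $2j$. For a block $J$ of size $\ell$, let $\Pi$ be the projection on the orthogonal complement of the other columns. Then $\sum_{s\in J}|\Pi X_{i_s}|^2\sim\chi^2_{\ell^2}$. Also $\Pi X_{i_0}=\Pi\bar X'$, where $\bar X'$ is the mean of the frame points outside the block, and $|\bar X'|^2\sim\chi_d^2/(d+1-\ell)$. Except with probability $2n^{-4d}$, we get $\sum_{s\in J}q_s^2\le Cj^2+C\ell\log n\le Cj^2$. Summing over the blocks gives $\sum_iq_i^2\le Cdj$.

Given the vertex and $b_{i+1},\dots,b_d$, the variable $p_i^2$ is noncentral $\chi_i^2$. So it is below $ie^{-1-t}$ with probability at most $e^{-it/2}$. The variables $(i/2)\log^+\{i/(ep_i^2)\}$ are thus conditionally dominated by standard exponential variables, and their sum is at most $Cd\log n$ except with probability $n^{-4d}$.

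With probability at least $1-1/n$, all these bounds hold for every frame. For $H=\{i:\log n\le i\le d\}$, they give
$$\sum_H\log p_i^2\ge|H|\log d-Cd,\qquad\sum_H\log q_i^2\le|H|\log j+Cd.$$
Keeping only these factors in (4), we get $\log\det V\ge(d/4)\log(d/\log n)-Cd$. □

The next three lemmas describe the selected frame. Define
$$T(B)=d\log(\|B\|_F^2/d)-\log\det\Gamma,\qquad T_z(B)=\frac{\|B\|_F^2}{zd}+d\log(zd)-d-\log\det\Gamma.$$
Then $T=\min_zT_z$, with the minimum at $z=\|B\|_F^2/d^2$. The selection rule gives
$$T(X(\hat\alpha))\le\min_\alpha T(X(\alpha))+d\log\{\lambda_{\max}(\hat\Sigma)/\lambda_{\min}(\hat\Sigma)\}.\tag5$$
By (2), the last term is $o_P(1)$, and it is $O_P(d^{-8})$ if $c>0$.

Fix a compact interval $\mathcal I\subset(0,\infty)$ that w.h.p. contains all $|X_i|^2/d$ and all $|X_i-X_j|^2/d$, $i\ne j$. Given $X_{i_0}=-a$, the columns of a fixed frame are i.i.d. $N(a,I)$. Call this law $P_a$, and put $x=|a|^2/d$. All estimates below are uniform in $x,z\in\mathcal I$.

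For $k>0$, let $Q$ be the law with density $L=e^{-kT_z/2}/E_{P_a}e^{-kT_z/2}$ relative to $P_a$. Put
$$\gamma=k/d,\qquad y=(1+\gamma/z)^{-1}.$$
For the selected frame, these will converge to the solution of (3) when $c>0$. Completing the square gives
$$L=\frac{|\det B|^k}{E_{P'}|\det B|^k}\prod_j\omega(b_j),\qquad\omega(b)=y^{-d/2}\exp\Big\{\frac{1-y}2\Big(xd-\frac{|b|^2}y\Big)\Big\}.\tag6$$
Here $P'$ has i.i.d. $N(ya,yI)$ columns, and $\omega$ is the density of $N(ya,yI)$ relative to $N(a,I)$.

Put $\mu_i=E\chi_i^k$ and
$$\bar\omega=\tfrac d2\{x(1-y)^2-\log y-(1-y)(1+\gamma)\},\qquad D_i=\tfrac k2E\log\chi^2_{k+i}-\log\mu_i.$$
Differentiation in $k$ gives $D_i=\frac14\int_0^kt\,\psi_1(\frac{i+t}2)dt$, where $\psi_1$ is the trigamma function. This function is decreasing, and $1/s\le\psi_1(s)\le1/s+1/s^2$. So $D_i$ decreases in $i$, and
$$D_i\asymp\frac{k^2}{k+i},\qquad D_i=\frac12\int_0^k\frac{t\,dt}{i+t}+O\{\log(1+k/i)\}.\tag7$$

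We also need, for $\xi\sim N_\ell(0,I)$ and $k\ge2$, the bounds
$$|v|^k\le E|v+\xi|^k\le\min\big\{(|v|^2+\ell+k)^{k/2},\ \mu_\ell\, e^{k|v|^2/(2\ell)}\big\}.\tag8$$
The first upper bound holds because $f(t)=E|v+\sqrt t\,\xi|^k$ satisfies $f'\le\frac k2(\ell+k-2)f^{1-2/k}$. The second follows from the Poisson mixture form of the noncentral $\chi^2$ law and $\mu_{i+2}=(1+k/i)\mu_i$.

**Lemma 1:** *Let $2\le k=O(d)$. Put $\rho=B^Ta/(\sqrt y|a|)$, $\beta=|\rho|$ and $u=\rho/\beta$. Under $Q$, on an enlarged probability space,*
$$\Gamma/y=W+(\beta^2-\chi)uu^T,\tag9$$
*where $W$ is a standard $d\times d$ Wishart matrix with $d-1+k$ degrees of freedom, independent of $\rho$, and $\chi=1/(u^TW^{-1}u)\sim\chi_k^2$. The density of $\rho$ relative to $N(\rho_0,I)$, where $\rho_0=\sqrt{xyd}\,\mathbf 1$, has bounded second moment. Further,*
$$E_Q\log L=d\bar\omega+\sum_{i<d}D_i+O(k)=d^2F+O(k\log d),\tag{10}$$
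*where $2F=\int_0^\gamma t\log(1+1/t)dt+x(1-y)^2-\log y-(1-y)(1+\gamma)$.*

**Proof of Lemma 1:** Rotate so that $a$ points along the first axis. Then $\rho^T$ is the first row of $B/\sqrt y$. Let $Z$ consist of the other rows. Let the columns of $O$ be an orthonormal basis of $u^\perp$, and put $g=Zu$ and $G=ZO$. Then $|\det(B/\sqrt y)|=\beta|\det G|$.

By (6), $\rho$, $g$ and $G$ are independent under $Q$, $g$ is standard Gaussian, and $G^TG$ is Wishart with $d-1+k$ degrees of freedom. Take an independent $\chi\sim\chi^2_k$ and put $W=Z^TZ+\chi uu^T$. In the basis $(O,u)$, this matrix has leading block $G^TG$, off-diagonal block $G^Tg$, and Schur complement $\ch\!\!\;$ equal to $\chi$. The partition theorem for Wishart matrices (see Muirhead [12, Section 3.2]) gives (9).

The density of $\rho$ is $\beta^k/E_{P'}\beta^k$. By (8), its second moment is at most $\{1+(d+2k)/|\rho_0|^2\}^k=O(1)$. In particular, $E_Q\beta^2=xyd^2+O(d)$, and so $E_Q\|B\|_F^2/y=d^2(1+\gamma+xy)+O(d)$. Now (6), Bartlett's decomposition of $G^TG$ and $1-y\asymp k/d$ give the first equality in (10). Summing (7) gives the second. □

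With $v=y(1+\gamma)$, we can write
$$2F=\int_0^\gamma t\Big\{\log\Big(1+\frac1t\Big)-\frac1{1+t}\Big\}dt+(v-1-\log v)+x(1-y)^2.\tag{11}$$
Thus $F\to\infty$ uniformly as $\gamma\to\infty$, and $F\asymp\gamma^2\log(2+1/\gamma)$ for bounded $\gamma$. Put
$$N=\frac1d\binom{n-1}d,\qquad\Lambda=\sqrt{d\log n}.$$
The divergence $E_Q\log L$ is continuous and increasing in $k$. From now on, $k=k(x,z)$ is the solution of $E_Q\log L=\log N$. By (10),
$$k=O(d),\qquad k^2\log(2+d/k)\asymp\Lambda^2.\tag{12}$$
Consequently, $k\ge\sqrt d/C$, and the values of $k$ for different $(x,z)$ have bounded ratios. If $c>0$, then $k\asymp d$. If $c=0$, then $k=o(d)$ and $k^2/d=o(\log n)$.

**Lemma 2:** *Fix $\delta>0$. Among $n-1$ i.i.d. $N(a,I)$ vectors there are w.h.p. $d$ vectors for which $L\ge Ne^{-\delta\Lambda}$.*

**Proof of Lemma 2:** Let $S$ be a set of $m\ge1$ columns, and put $\ell=d-m$ and $L_S=E_{P_a}(L\mid b_j,\ j\in S)$. For a small absolute constant $\epsilon>0$, let $\mathcal A$ be the event that $Ne^{-\delta\Lambda}\le L\le N$ and, for every $S$,
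$$L_S\le(n/d^3)^m\ \text{ if }\ell\ge\epsilon d,\qquad L/L_S\ge(2dn)^\ell\ \text{ if }\ell<\epsilon d.\tag{13}$$
Let $U$ be the average of $L1_{\mathcal A}$ over all $d$-subsets of the vectors, so that $EU=Q(\mathcal A)$. Two disjoint subsets contribute $Q(\mathcal A)^2$ to $EU^2$. Two subsets with intersection $S$ contribute at most $\sup_{\mathcal A}L_S$. The proportion of pairs with $m$ common members is at most $(2d^2/n)^m$, and also at most $(dn)^\ell/(dN)$. Hence $EU^2\le Q(\mathcal A)^2+O(1/d)$. By the second moment inequality, it suffices to show that $\liminf Q(\mathcal A)>0$.

*Step 1: the bounds on $L$.* Under $Q$, apart from a constant, $\log L$ is the sum of the independent terms
$$k\log\beta-\tfrac{1-y}2\beta^2,\qquad-\tfrac{1-y}2\chi^2_{d(d-1)/2},\qquad\tfrac k2\log\chi^2_{k+i}-\tfrac{1-y}2\chi^2_{k+i}\quad(1\le i<d).$$
The first has variance $O(k^2)$. The second is asymptotically normal, with variance of exact order $k^2$. The $i$-th of the remaining terms has variance at least $k^2/\{4(k+i)\}-Ck^2/d$, and fourth central moment $O\{k^4/(k+i)^2\}$.

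By (12) and Lyapunov's theorem, the sum of all terms but the first is asymptotically normal, with variance of exact order $\Lambda^2$. Since $E_Q\log L=\log N$, the $Q$-probability of $Ne^{-\delta\Lambda}\le L\le N$ is bounded away from zero. It remains to show that (13) holds w.h.p. under $Q$.

*Step 2: a formula for $L_S$.* Put $\tau=k\sqrt{(\log d)/d}$, so that $1/C\le\tau=o(\log n)$. By Lemma 1, w.h.p. and for all $j$,
$$\rho_j=\sqrt{xyd}+O(\sqrt{\log d}),\qquad W_{jj}=d+k+O(\sqrt{d\log d}),\qquad\chi=k+O(\sqrt{k\log d}).$$
Then $\beta\asymp d$, $u_j^2=(1+o(1))/d$, $\Gamma/y\succeq W$ and $\log\omega(b_j)=\bar\omega+O(\tau)$.

Let $\Delta_S$ be the distance of $\sqrt y\,a$ from the span of the columns in $S$. Let $\Gamma_S$ and $W_S$ denote principal submatrices, and let $Z_S$ and $u_S$ denote restrictions to $S$. Projecting the other columns on the orthogonal complement of that span gives, for $\ell\ge1$,
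$$E_{P'}\big(|\det(B/\sqrt y)|^k\mid b_j,\ j\in S\big)=\det(\Gamma_S/y)^{k/2}\;E|\Delta_S\mathbf 1+\xi|^k\prod_{i<\ell}\mu_i,\tag{14}$$
where $\xi\sim N_\ell(0,I)$. This also holds for empty $S$.

Put $\chi_S=1/(u_S^TW_S^{-1}u_S)$. Given $u$, we have $|u_S|^2\chi_S\sim\chi^2_{k+\ell}$. Compute the volume spanned by $a$ and the columns in $S$ in two ways, and use (9). This gives
$$\Delta_S^2\det(\Gamma_S/y)=xyd\det(Z_S^TZ_S)\le xyd\det W_S,\qquad\Delta_S^2=xyd\,\frac{\chi_S-\chi}{\chi_S-\chi+\beta^2}.\tag{15}$$

*Step 3: $\ell\ge\epsilon d$.* The difference $\chi_S-\chi$ is the minimum of $|Zt|^2=|g+GO^Tt|^2$ over vectors $t$ supported on $S$ with $u^Tt=1$. Given $(u,G)$, it is therefore noncentral $\chi^2_\ell$. A union bound over at most $2^d$ sets shows that w.h.p. both $\chi_S-\chi$ and $|u_S|^2\chi_S$ exceed $d/C$ for all these $S$.

As $\chi=O(d)$, it follows that $\chi_S-\chi\ge\chi_S/C\ge d^2/(Cm)$. So $\Delta_S^{-2}\le Cm/d$, and (8) gives $E|\Delta_S\mathbf 1+\xi|^k\le(d\Delta_S^2)^{k/2}e^{Cm}$. Using (6), (14), (15) and the lower bound in (8), we obtain
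$$L_S\le e^{Cm}(\det W_S)^{k/2}\prod_{j\in S}\omega(b_j)\Big/\prod_{i=\ell}^{d-1}\mu_i.$$
Here $\det W_S$ is a product of independent $\chi^2_{k+i}$ variables, $\ell\le i<d$. The upper tail of $\frac k2\log\det W_S$ about its mean is sub-Gaussian with variance factor $Cmk^2/d$. There are at most $d^m$ sets of size $m$, so w.h.p., for all these $S$,
$$\log L_S\le\sum_{i=\ell}^{d-1}(\bar\omega+D_i)+Cm\tau.\tag{16}$$

*Step 4: $1\le\ell<\epsilon d$.* We have $|u_S|^{-2}=1+O(\ell/d)$. A union bound over at most $d^\ell$ sets of each size gives, w.h.p., $\chi_S-\chi\le C\ell\sqrt{k\log d}$. Hence $k\Delta_S^2\le C\ell\tau$ by (15). Schur complements are monotone in the positive semidefinite order, so (6), (8) and (14) give
$$L/L_S\ge e^{-C\ell\tau}(\det W/\det W_S)^{k/2}\prod_{j\notin S}\omega(b_j)\Big/\prod_{i=1}^\ell\mu_i.$$
The ratio of determinants is a product of independent $\chi^2_{k-1+i}$ variables, $1\le i\le\ell$. For $0<s\le1/2$, the centred cumulant generating function of $\frac k2\log(\det W/\det W_S)$ at $-s$ is at most $C_0s^2\sum_{i\le\ell}D_i$, where $C_0\ge1$ is absolute. Chernoff's bound and a union bound give, w.h.p., for all these $S$,
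$$\log(L/L_S)\ge\ell\bar\omega+(1-C_0s)\sum_{i\le\ell}D_i-\frac{2\ell\log d}s-C\ell\tau.\tag{17}$$

*Step 5: conclusion.* Suppose $c>0$, and take $s=d^{-1/2}$. By (10), the average of $\bar\omega+D_i$ over all $i$ is $(c+o(1))d$. By (7), $D_i/d$ is uniformly close to a strictly decreasing function of $i/d$, with $\gamma$ in a compact subset of $(0,\infty)$. So, for some fixed $\eta>0$, the right side of (16) is at most $m(c-\eta)d$, and that of (17) is at least $\ell(c+\eta)d$. This proves (13).

Suppose $c=0$. Then $\bar\omega$ and the $D_i$ with $i\ge\epsilon d$ are $O(k^2/d)=o(\log n)$. So the right side of (16) is $o(m\log n)$. Moreover, (10) gives $\sum_{i\le\epsilon d}D_i=(1-o(1))\log N$. By monotonicity, $\sum_{i\le\ell}D_i\ge\ell(\log n)/(2\epsilon)$ for $\ell<\epsilon d$. With $s=1/(2C_0)$ and $\epsilon$ small enough, the right side of (17) exceeds $2\ell\log n$. This again proves (13). □

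Fix a grid of mesh at most $1/d$, with $O(d)$ points, in $\mathcal I$. For the selected frame, let $\hat B=X(\hat\alpha)$, let $-\hat a$ be its vertex, and put $\hat x=|\hat a|^2/d$. Let $\hat z$ be the grid point nearest to $\|\hat B\|_F^2/d^2$. In the *planted model* with parameters $(a,z)$, the matrix $B$ has law $Q$, and the other $n-d-1$ observations are i.i.d. $N(0,I)$ and independent of $B$.

**Lemma 3:** *Let $\mathcal E(a,z)$ be jointly measurable events concerning $B$ and the other observations. Suppose that, for some fixed $\eta>0$ and all large $d$, each has probability at most $e^{-\eta\Lambda}$ in its planted model. Then w.h.p. $\mathcal E(\hat a,\hat z)$ does not occur for the selected frame. If $c>0$, then $\hat x\to r$ in probability.*

**Proof of Lemma 3:** Put $t(x,z)=E_QT_z$, so that $L=N\exp[-k\{T_z-t(x,z)\}/2]$. Let $t^*$ be the minimum of $t(|X_i|^2/d,z)$ over $i$ and the grid, and let $i^*$ be a minimizing index, with ties broken at random.

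Given $X_1$, the conclusion of Lemma 2 for the vertex $X_1$ and its best $z$ fails with probability at most $\epsilon_d\to0$. Also, $i^*=1$ has conditional probability $U^{n-1}$, where $U$ is a uniformly distributed rank variable. Hence the conclusion fails for the vertex $X_{i^*}$ with probability at most
$$o(1)+nE\min(\epsilon_d,U^{n-1})\le o(1)+2\sqrt{\epsilon_d}.$$
Use (5), (12) and $T_{\hat z}(\hat B)=T(\hat B)+O(1/d)$. For each $\delta>0$, we get w.h.p.
$$T_{\hat z}(\hat B)\le t^*+C\delta\Lambda/k,\qquad\text{and hence}\qquad L(\hat B)\ge Ne^{-C\delta\Lambda},\tag{18}$$
where $k$ and $L$ have the parameters $(\hat a,\hat z)$.

Suppose $c>0$. By Markov's inequality, w.h.p. $L\le Nnd^3$ for all frames and all grid points. With (18), this gives $t(\hat x,\hat z)\le t^*+O(1)$. Differentiation in $k$ shows that
$$t(x,z)=\max_{k>0}\tfrac2k\{-\log E_{P_a}e^{-kT_z/2}-\log N\}.$$
The expectation depends on $x$ only through $e^{-(1-y)xd^2/2}E|\rho_0+\xi|^k$. Evaluating at $k(x,z)$ and using (8), we get
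$$t(x',z)\ge t(x,z)+(x'-x)d/C-C\qquad(x'>x).$$
Therefore $\hat x=\min_i|X_i|^2/d+o_P(1)$. This tends to $r$, by Cramér's theorem for $\chi^2_d$.

Call a vertex admissible if $|X_i|^2/d\in\mathcal I$ and, when $c>0$, $|X_i|^2/d\le r+\delta$. In both cases, the selected vertex is admissible w.h.p., and the expected number of admissible vertices is at most $e^{C\delta\Lambda}$. Further,
$$P_a\big(\mathcal E\cap\{L\ge Ne^{-C\delta\Lambda}\}\big)\le N^{-1}e^{C\delta\Lambda}e^{-\eta\Lambda}.$$
Sum this over the admissible vertices, the grid and the $dN$ choices of columns. By (18), the required probability is at most $o(1)+Cd^2e^{(C\delta-\eta)\Lambda}$. It tends to zero if $\delta$ is small. □

Since $\Lambda=O(d)$, Lemma 3 applies in particular to events of planted probability at most $e^{-\eta d}$.

**Proof of Theorem 2:** Let $\nu$ be the first co-ordinate of an eigenvector of $W$ for its smallest eigenvalue. It is distributed as a co-ordinate of a uniform unit vector, independently of the eigenvalues. So $\nu^2\ge k/(k+d)$ with probability at least $e^{-Ck}$. Since $(W^{-1})_{11}\ge\nu^2/\lambda_{\min}(W)$ and $1/(W^{-1})_{11}\sim\chi_k^2$, we obtain
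$$Q\{\lambda_{\min}(W)\le s\}\le(Cds/k^2)^{k/2}.\tag{19}$$
Take $s=k^{3/2}/d$, and note that $\Pr(\chi^2_k>k\log d)\le d^{-k/4}$. By (12), except with probability $e^{-\Lambda}$, we have
$$\|W^{-1}\|\le dk^{-3/2},\qquad\mathrm{tr}\,W^{-1}\ge d/(k\log d),\qquad\beta^2\ge\chi.$$
Interlacing in (9) then gives $y\|\Gamma^{-1}\|\le\|W^{-1}\|$ and $y\,\mathrm{tr}\,\Gamma^{-1}\ge\mathrm{tr}\,W^{-1}-\|W^{-1}\|$. By Lemma 3, the selected frame w.h.p. satisfies
$$\|B\|_F\le Cd,\qquad\|B^{-1}\|^2\le Cd^{1/4},\qquad\|B^{-1}\|^2\le d^{-1/5}\|B^{-1}\|_F^2.\tag{20}$$

Fix such a $B$. Put $A=(BB^T)^{-1}/\|B^{-1}\|_F^2$ and $|v|_A=(v^TAv)^{1/2}$. Then $\mathrm{tr}\,A=1$ and $d^{-4}I\preceq A\preceq d^{-1/5}I$. The function
$$f(v)=(|v|_A^{-1}-1)\,1\{|v|^2/d\in\mathcal I\}$$
is even and bounded by $Cd^{3/2}$. For standard Gaussian $X$, we have $\big||X|_A^2-1\big|\le d^{-1/20}$ except with probability $2\exp(-d^{1/10}/C)$. Hence $Ef(X)^4\to0$, uniformly in $B$.

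Write "ave" for an average over $i\notin\alpha$. Apply Bernstein's inequality to $f(X_i)^4$, and to $f(X_i)v^TX_i$ for $v$ in a $1/2$-net of the unit sphere. Except with probability $e^{-d}$, this gives
$$\mathrm{ave}\,f(X_i)^4=o(1)+O(d^7/n),\qquad|\mathrm{ave}\,f(X_i)X_i|=o(\sqrt{d/n})+O(d^3/n).$$
By Lemma 3, these bounds hold w.h.p. for the selected frame. In addition, w.h.p. the truncation in $f$ is inactive, $\|\mathrm{ave}\,X_iX_i^T\|\le2$, $|\bar X|\le2\sqrt{d/n}$, and $|\mathrm{ave}\,X_i-\bar X|=O(d^{3/2}/n)$.

Let $w_i(t)=1/|X_i-t|_A$ for $|t|\le3\sqrt{d/n}$. Then $|t|_A\le|X_i|_A/2$, so
$$|w_i(t)-w_i(0)|\le2d^{-1/10}|t|\,w_i(0)^2.$$
By the Cauchy–Schwarz inequality, uniformly in $t$,
$$\mathrm{ave}\,w_i(t)X_i=\bar X+o(\sqrt{d/n}),\qquad\mathrm{ave}\,w_i(t)=1+o(1).$$
The ratio of these two averages therefore maps the ball $|t|\le3\sqrt{d/n}$ continuously into itself, with all values within $o(\sqrt{d/n})$ of $\bar X$. By Brouwer's theorem it has a fixed point. This is a stationary point of the strictly convex function $\sum_{i\notin\alpha}|X_i-t|_A$, so it equals $\hat\theta_1$. □

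**Proof of Theorem 3:** Let $n'=n-d-1$, and define
$$\psi(v)=\sqrt{\pi/2}\,M\,\mathrm{sgn}(B^{-1}v),\qquad U=n'^{-1/2}\sum_{i\notin\alpha}\psi(X_i).$$
For fixed $B$, the summands are symmetric with covariance matrix $V$. We have $V\succeq I$, because $\arcsin[R]-R$ is a positive combination of entrywise powers of $R$. Under (20), $\|M\|\le Cd^{9/8}$ and $|\psi|\le d^2$.

We need Bahadur's expansion with an exponential probability bound. Except with probability $e^{-2d}$, the median of $n'$ standard normal variables differs from $\sqrt{\pi/2}$ times their average sign by at most $C(d/n)^{3/4}$. Indeed, Hoeffding's inequality confines the median to $[-C\sqrt{d/n},C\sqrt{d/n}]$. Bernstein's inequality on a grid of $n$ points bounds the oscillation of the centred empirical distribution function on that interval by $C(d/n)^{3/4}$.

Apply this to each standardized co-ordinate. By Lemma 3, w.h.p.
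$$|\sqrt{n'}\,\hat\theta_2-U|\le C\sqrt d\;d^{15/8}n^{-1/4}=o(\sqrt d).\tag{21}$$

*Part (a).* Fix $B$ satisfying (20), and put $\lambda=(\det V)^{1/d}/100$. Let $g$ be an independent standard Gaussian vector. For $|g|\le d$, we have $|g^T\psi|\le\sqrt{\lambda n'}$. Also $0\le\cos t\le1-t^2/3$ for $|t|\le1$. Hence
$$Ee^{-|U|^2/(2\lambda)}=Ee^{ig^TU/\sqrt\lambda}\le Ee^{-g^TVg/(3\lambda)}+\Pr(|g|>d)\le(3/200)^{d/2}+e^{-d^2/4}.$$
It follows that $\Pr(|U|^2\le\lambda d)\le e^{-d}$. Lemma 3, Theorem 1 and (21) prove (a).

*Part (b), Step 1: equation (3).* Substitute the first equation of (3) into the left side of the second. The result equals $2F$ with $x=r$. It vanishes at $y=1$, and by (11) it tends to infinity as $y\to0$. Its derivative in $y$ is
$$(1-y)y^{-2}-(r+y^{-2})\,\gamma\log(1+1/\gamma).$$
This is negative, since $\gamma\log(1+1/\gamma)>\gamma/(1+\gamma)\ge1-y$. So the solution is unique. The left side increases with $r$, and $r$ decreases with $c$. Hence $y$ decreases continuously and strictly from 1 to 0, which gives the stated properties of $e(c)$.

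*Step 2: the selected frame.* Now $k\asymp d$. In the planted model, the following statements hold uniformly in $i$ and $j$, with each $o(1)$ replaced by any fixed $\epsilon>0$, outside an event of probability $e^{-\eta(\epsilon)d}$.

1. $|b_j|^2/d=y(1+\gamma+xy)+o(1)$ and $|b_j-a|^2/d\ge y(1+\gamma)-o(1)$. Also $|B\mathbf 1|\ge d^{3/2}/C$.
2. The largest eigenvalue of $\Gamma$ is $(xy^2+o(1))d^2$, and the others lie in $[d/C,Cd]$.
3. $yk(\Gamma^{-1})_{ij}=1\{i=j\}+o(1)$.

Statement 1 follows from Lemma 1 and $\chi^2$ tail bounds, since the part of $b_j$ orthogonal to $a$ has squared length $y(W_{jj}-\chi u_j^2)$. Statement 2 follows from (9), (19), interlacing, and the usual net bound $\|W\|\le Cd$.

For statement 3, recall that $1/(v^TW^{-1}v)\sim\chi^2_k$ for any unit vector $v$ independent of $W$. Polarization gives $kv^TW^{-1}v'=v^Tv'+o(1)$ for $v,v'\in\{e_1,\dots,e_d,u\}$. Since $\max|u_j|=o(1)$, it remains to apply the Sherman–Morrison formula to (9).

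By Lemma 3, all three statements hold in probability for the selected frame, with its own parameters, and $\hat x\to r$. Statement 1 gives $\hat z=y(1+\gamma+ry)+o_P(1)$, whereas $\hat z=\gamma y/(1-y)$ by definition. This is the first equation of (3), up to $o_P(1)$. By (10), $F=c+o(1)$, which is the second. By compactness and uniqueness, the parameters $(y,\gamma)$ of the selected frame converge in probability to the solution of (3).

Statements 2 and 3 give $\|R\|\le C$ and $\max_{i\ne j}|R_{ij}|=o_P(1)$. Therefore
$$\|\arcsin[R]-R-(\tfrac\pi2-1)I\|\le\max_i\sum_{j\ne i}|R_{ij}|^3=o_P(1).$$
So $V-I$ lies between $(1\pm o_P(1))(\frac\pi2-1)BB^T/(yk)$ in the positive semidefinite order. Put
$$\lambda_0=1+(\tfrac\pi2-1)(1+\gamma)/\gamma,\qquad\lambda_1=(\tfrac\pi2-1)ry/\gamma.$$
Then $V$ has one eigenvalue $(\lambda_1+o_P(1))d$. Its other eigenvalues are bounded, and their sum is $(\lambda_0+o_P(1))d$.

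Let $v_1$ be its leading unit eigenvector. For fixed $B$, the theorem of Bentkus [3] says that the law of $U$ and $N(0,V)$ differ on convex sets by at most $Cd^{1/4}E|V^{-1/2}\psi|^3/\sqrt{n'}$. This is exponentially small in $d$. Gaussian concentration and Lemma 3, applied to the component of $U$ orthogonal to $v_1$, now give
$$|U|^2/d=\lambda_0+(\lambda_1+o_P(1))\zeta^2+o_P(1),\qquad\zeta=v_1^TU/\|V\|^{1/2}.\tag{22}$$
By (3), $\lambda_0+\lambda_1=(\pi/2-y)/(1-y)$. In view of (21), it remains to show that $\zeta$ is asymptotically standard normal.

*Step 3: removing the dependence on $\hat\Sigma$.* Let $\alpha^*$ be the almost surely unique minimizer of $T$. Step 2 applies to $\alpha^*$ too, since $\hat\Sigma=I$ satisfies (2). We show that $\hat\alpha=\alpha^*$ w.h.p.

In either frame, the vertex has squared length $(r+o_P(1))d$. The other points have squared length at least $(1-o_P(1))d$, by statement 1 and $y(1+\gamma)\ge1$. So if the frames differ, then w.h.p. some $i\in\alpha^*$ is not in $\hat\alpha$. Let $T^+$ and $T^-$ be the minima of $T$ over frames that do and do not contain $i$. With $\delta=d^{-7}$, (5) gives w.h.p.
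$$T^--\delta\le T^+\le T^-.\tag{23}$$

The gradient of $T$ in $B$ is $2dB/\|B\|_F^2-2B^{-T}$. At $\alpha^*$, the $j$-th columns of $dB/\|B\|_F^2$ and $B^{-T}$ have squared lengths $(1-y+o_P(1))/(yk)$ and $(1+o_P(1))/(yk)$. The sums of their columns have lengths at least $\sqrt d/C$ and at most $C$, respectively. Hence the gradient with respect to any point of the frame, including the vertex, has length at least $1/(C\sqrt d)$.

Some co-ordinate $t$ of $X_i$ therefore has $|\partial T/\partial t|\ge1/(Cd)$. Changing $t$ is a rank one perturbation of $B$, and $\|B^{-1}\|\le C/\sqrt d$. So $|\partial^2T/\partial t^2|\le C$ within distance $d^{-2}$. Moving $t$ in one of the two directions by any amount in $[d^2\delta,d^{-2}]$ thus lowers $T^+$ by more than $\delta$.

Fix $i$, the co-ordinate, the direction, and all the other data. Then $T^-$ is fixed. Let $\mathcal B$ be the set of $t\in[-d,d]$ at which (23) and the last property both hold. Any such move from $t\in\mathcal B$ leads to a point where $T^+<T^--\delta$. That point is outside $\mathcal B$, and $i\in\alpha^*$ there.

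Consequently, $\mathcal B$ meets an interval of length $d^{-2}$ in a set of measure at most $d^2\delta$. Whenever it meets the interval, there is another interval of length $d^{-2}/2$, within distance $2d^{-2}$, on which $i\in\alpha^*$. The normal density varies by a bounded factor on this scale. Hence
$$\Pr(t\in\mathcal B)\le Cd^4\delta\,\Pr(i\in\alpha^*).$$
Summing over $i$, the $d$ co-ordinates and both directions gives $\Pr(\hat\alpha\ne\alpha^*)\le o(1)+Cd^6\delta\to0$.

*Step 4: normality.* Let $\phi=v_1^T\psi/\|V\|^{1/2}$ for the frame $\alpha^*$. If this function is not bounded by $d^2$, which has probability tending to zero, replace it by the sign of the first co-ordinate. Given the data, $\phi$ has mean 0 and variance 1 under $N(0,I)$. By Step 3, it suffices to consider $\zeta=n^{-1/2}\sum_{i=1}^n\phi(X_i)$.

Let $X'$ be a new observation, and put $\zeta_i=\zeta+n^{-1/2}\{\phi(X')-\phi(X_i)\}$. Let $E_i$ be the event that $i$ is absent from the optimal frame both before and after $X_i$ is replaced by $X'$. On $E_i$ the two optimal frames coincide, and $\Pr(E_i^c)\le2(d+1)/n$. For $f$ with bounded $f$, $f'$ and $f''$, exchanging $X_i$ and $X'$ gives
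$$E\{\phi(X_i)f(\zeta)1_{E_i}\}=E\{\phi(X')f(\zeta_i)1_{E_i}\}.$$
Removing the indicators costs $O(d^3/n)$. Since $X'$ is independent of the data, Taylor's formula shows that the right side is then $n^{-1/2}Ef'(\zeta)+O(d^6/n)$. Summing over $i$ and dividing by $\sqrt n$, we get
$$E\zeta f(\zeta)-Ef'(\zeta)=O(d^6/\sqrt n)\to0.$$
By Stein's criterion [14], $\zeta$ is asymptotically standard normal. □

**Proof of Theorem 4:** Let $\mu=\hat\theta_3$ and $\hat\Sigma$ be the mean and the covariance matrix of the optimal subset. This subset consists of the observations in an ellipsoid $E$ with centre $\mu$ and shape $\hat\Sigma$ (see Rousseeuw and Van Driessen [13]). Write $P$ and $P_n$ for the standard Gaussian and empirical measures. Let $E_0$ be the centred ball with $P(E_0)=1/2$. Its conditional covariance matrix is $c_0I$, where $c_0\to1$.

We use Corollary 5.1 of Chernozhukov, Chetverikov and Kato [7]. Suppose that a class with envelope $G$ has uniform $L_2$ covering numbers at most $(C/s)^v$ at relative radius $s$, and that $Pf^2\le\sigma^2\le PG^2$ on the class. With $l=\log\{C(PG^2)^{1/2}/\sigma\}$,
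$$E\sup_f|(P_n-P)f|\le C\sigma\sqrt{vl/n}+Cvl\,\{E\max_iG(X_i)^2\}^{1/2}/n.\tag{24}$$
For products of polynomials of degree at most two with indicators of ellipsoids, or with differences of such indicators, $v=O(d^2)$.

Let $\epsilon$ be the sum of $d^{-20}$, $|h/n-1/2|$, and the supremum of $|(P_n-P)p1_{E'}|$ over ellipsoids $E'$ and such polynomials with $Pp^2\le1$. By (24), $\epsilon=O_P(d^2n^{-1/2}+d^{-20})$. Put
$$\delta=P(E\triangle E_0),\qquad\eta=|\mu|+\|\hat\Sigma-c_0I\|_F.$$
Take $p(x)=v^Tx$ with $|v|=1$, and $p(x)=(x^TKx-\mathrm{tr}K)/\sqrt2$ with $K$ symmetric and $\|K\|_F=1$. The Cauchy–Schwarz inequality first gives $\eta=O(1)$. These polynomials have uniformly exponential tails, so $P|p|1_{E\triangle E_0}\le C(\delta\log d+d^{-20})$. Hence
$$\eta\le C(\delta\log d+\epsilon).$$

On any set of Gaussian measure at least $1/3$, each unit projection has conditional variance bounded away from zero. So $\lambda_{\min}(\hat\Sigma)\ge1/C$ w.h.p. We can therefore write $E=\{|x|^2+p(x)\le q\}$, where $p$ is a polynomial of degree at most two with $Pp^2\le C\eta^2$.

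Outside a set of measure $d^{-20}$, we have $|p|\le C\eta\log d$. The density of $|X|^2$ is at most $C/\sqrt d$. Comparing $E$ with the ball $\{|x|^2\le q\}$, and using $|P(E)-1/2|\le\epsilon$, we obtain
$$\delta\le C(\eta\,d^{-1/2}\log d+\epsilon).$$
The last two displayed inequalities give $\delta=O(\epsilon)$ and $\eta=O(\epsilon\log d)$ w.h.p. This proves (2).

Finally,
$$(h/n)\mu=P_nx1_{E_0}+(P_n-P)x(1_E-1_{E_0})+Px1_E.$$
The first term has squared length $(1+o_P(1))d/(2n)$, by Chebyshev's inequality.

Since $\delta=O_P(d^{-2})$, w.h.p. $P(v^Tx)^21_{E\triangle E_0}\le d^{-3/2}$ for all unit vectors $v$. Applying (24) with $\sigma=d^{-3/4}$ and $G=|x|$ shows that the second term is $o_P(\sqrt{d/n})$.

For the third term, let $E_t$ be the translate of $E$ with centre $t\mu$, $0\le t\le1$. Then $Px1_{E_t}$ vanishes at $t=0$, and its derivative in $t$ is $P\{(I-xx^T)1_{E_t}\}\mu$. The matrix has norm at most $(1-c_0)/2+C(\sqrt\delta+|\mu|)=o_P(1)$. So the third term is $o_P(|\mu|)$.

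It follows that $n|\mu|^2/d\to2$ in probability. □
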